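# A SHORT PROOF OF JOHNSON'S THEOREM ON INTEGER PROGRAMMING IN AN UNDIRECTED GRAPH

Claude

*Autonomous unpublished manuscript*

January 1, 2027

## CONTENTS

1. Introduction
2. Notions from Graph Theory
3. The Integer Programming Problem
4. The Labeling Method
5. Subgraphs with Degree Constraints
6. References

## 1. Introduction

Johnson's report [9] culminates in its Theorems 7 and 8, which concern the phase I integer program of an undirected graph with integer capacities and slacks. On a graph with $m$ vertices and right-hand sides of sum $M$, they give an algorithm that stops within $2mM$ iterations. It ends with an integer solution and one inequality valid for all integer solutions. Once that inequality is adjoined, the solution is optimal even among fractional ones.

This paper proves these conclusions under the same hypotheses, using no result on matchings, factors, or linear programming. The proof is simplified by changing the algorithm, so the theorems below concern the new procedure and are not a check of the rules in [9]. The ten search cases of [9] become two, and there are no nested vertex-clusters. As in [9], the iteration bound is pseudo-polynomial.

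The theorem contains the factor theorems of Tutte [15] and Lovász [10], for which there are two usual approaches. One reduces the problem to matching in a larger graph and translates the obstruction back [13], [16], with further reductions for degree intervals [17] and for deficiencies [12]. Sebő [14] gives a recent account of the subject. The other approach follows alternating trails in the given graph. Classifying vertices by the trails that reach them, and showing that each doubly reached component has a single entrance, goes back to Gallai [7] and Tutte [15]. Lu and Yu [11] give a later proof of this kind, and Hell and Kirkpatrick [8] an efficient algorithm.

The closest earlier argument is that of Bhattacharya, Peled, and Srinivasan [1], who extend Edmonds' blossom algorithm [3] to trails in graphs with any number of edge colors. The two cases below correspond to their growing and shrinking operations. Searches that avoid shrinking are known [2], [4], [18], as is the device of following one trail and then part of another backward [4]. Bridges have been used together with blossoms in [6].

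The laborious part of the direct proofs is showing that suitable trails can be routed inside a blossom or a component. In [1] this takes two kinds of blossom, a shrunken forest, a lemma with nine conclusions, and separate verifications for shrinking and fusion. Gabow [5] uses a recursion on nested blossoms, and [11] uses two arguments on maximal subsets. The contribution here is to remove that part. The search keeps a subgraph with one property: *a vertex on a cycle is reached with both signs*. Nothing has to be known about how the trails run inside the subgraph, because a vertex that still lacks a sign meets only bridges, and bridges keep the relevant trails apart. This is Lemma 1. Lemma 2 then describes the final subgraph, and the theorem follows by adding rows.

## 2. Notions from Graph Theory

### Definitions:

**Graph, Cycle, Bridge:** Graphs have finitely many vertices and no loops. Parallel edges are allowed, and two of them form a cycle. A *bridge* is an edge on no cycle. A bridge lying on a simple path separates the ends of that path.

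**Trail, Sign:** Let $R$ be a graph with a root $r$ and a sign, $+$ or $-$, on each edge. A *trail* may repeat vertices but not edges. An *$r$-trail* is a trail starting at $r$ whose edges have the signs $-,+,-,+,\dots$ in that order. Its *sign* is that of its last edge, or $+$ if it has no edge. Thus an $r$-trail can be continued by any unused edge of the opposite sign at its end.

**Lemma 1** Let $H$ be a connected subgraph of $R$ containing $r$. Let $P$ and $Q$ be $r$-trails in $H$ ending at $u$ and $v$, and let $e=[u,v]$ be an edge not in $H$ whose sign is opposite to the signs of both $P$ and $Q$. If a vertex $z$ lies on a cycle of $H+e$ but on no cycle of $H$, then $H+e$ contains $r$-trails of both signs ending at $z$.

Proof: Since $z$ is on no cycle of $H$, each component of $H-z$ is joined to $z$ by exactly one edge of $H$. The new cycle shows that $z$ lies on a simple path of $H$ from $u$ to $v$, so no component of $H-z$ contains both $u$ and $v$. By symmetry we may therefore assume that no component contains both $r$ and $v$. Then $Q$ visits $z$. Cut $Q$ at its last visit to $z$ into an initial part $Q_1$ and a final part $Q_2$.

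The trails $P$ and $Q_2$ have no common edge. This is clear if $v=z$. Otherwise, every edge of $Q_2$ meets the component $D$ of $H-z$ containing $v$. The trail $P$ starts and ends outside $D$, and only one edge leads into $D$, so $P$ avoids $D$.

Hence $P$, followed by $e$, followed by $Q_2$ reversed, is an $r$-trail ending at $z$. Its last edge is the one that comes after $Q_1$ in the $r$-trail $(Q,e)$. Its sign is therefore opposite to that of $Q_1$, which also ends at $z$. ∎

## 3. The Integer Programming Problem

Let $G$ be a finite undirected graph with vertex set $V$, $|V|=m$, and vertex-edge incidence matrix $A$. Let $U$ be a matrix in which each column has a single non-zero entry, equal to $+1$ or $-1$. If that entry is in row $v$, the variable of the column is a *slack at $v$*. The problem is to minimize $w=\sum_{v\in V} y_v$ over the integer solutions of

$$Ax+Us+y=b,\qquad 0\le x\le\alpha,\qquad 0\le s\le\sigma,\qquad y\ge 0. \tag{1}$$

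The entries of $b$ are non-negative integers, and those of $\alpha$ and $\sigma$ are positive integers or $+\infty$. We write $x(F)$ for $\sum_{e\in F}x_e$, and similarly for other vectors. Let $M=b(V)$, and let $E(X,Y)$ be the set of edges of $G$ with one end in $X$ and the other in $Y$.

**Residual Graph:** For an integer solution of (1), the graph $R$ has the vertices of $G$ and a new root $r$. For each edge $e$ of $G$ it has $\alpha_e-x_e$ positive copies and $x_e$ negative copies. For each $v\in V$ it has $y_v$ negative edges $[r,v]$. Infinite multiplicities do no harm, since only finitely many edges will be used. Because $\alpha_e>0$, every edge of $G$ has at least one copy.

**Augmenting Trail:** An $r$-trail of sign $\varepsilon=\pm1$ is *augmenting* if either it ends at $r$ and $\varepsilon=-1$, or it ends at a vertex $v\in V$ where some slack can move by one unit, within its bounds, so as to change $(Us)_v$ by $-\varepsilon$.

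To *augment*, add the sign of each edge of the trail to the corresponding variable $x_e$ or $y_v$, and move the slack if the trail ends in $V$. The bounds are preserved because no edge of $R$ is used twice. The equations are preserved because consecutive edges cancel at their common vertex, and the slack cancels the last edge. The first edge lowers some $y_v$, and no edge raises one. The result is an integer solution with smaller $w$.

## 4. The Labeling Method

The algorithm grows a subgraph $H$ of $R$. A vertex may receive the label $+$, the label $-$, or both. With each label is recorded an $r$-trail in $H$ of that sign ending at the vertex. An edge of $R$ is *open at* its end $u$ if $u$ has the label opposite to the sign of the edge.

Start with $x=0$, $s=0$, $y=b$.

### Labeling Algorithm

Step 1: Form $R$ for the current solution and discard any old labels. Let $H$ consist of $r$ alone, with label $+$.

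Step 2: Look for an edge $e=[u,v]$ of $R$, not in $H$, which is open at $u$ and satisfies one of the following:

- (a) $v$ is not in $H$;
- (b) $e$ is open at $v$, and a bridge of $H$ separates $u$ from $v$.

If there is no such edge, stop.

Step 3: Adjoin $e$ to $H$. In case (a), extend the appropriate trail at $u$ by $e$, label $v$ with the sign of $e$, and call $e$ the *entry edge* of $v$. In case (b), use Lemma 1 to supply the missing labels of the vertices that now lie on a cycle for the first time.

Step 4: If a recorded trail is augmenting, augment along it and go to step 1. Otherwise go to step 2.

An *iteration* is one complete pass through steps 2–4. After every step 3, the graph $H$ is connected, each of its vertices has a label, and each vertex on a cycle of $H$ has both labels.

**Theorem 1** The algorithm stops after at most $2mM$ iterations.

Proof: While one graph $H$ is being grown, case (a) occurs at most $m$ times and creates one bridge each time. Case (b) destroys a bridge and creates none, so it also occurs at most $m$ times. The integer $w$ starts at $M$ and falls with each augmentation. When $w=0$, the root has no edges and no iteration is possible. ∎

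From here on, $x,s,y$, $R$, and $H$ are those at termination. No recorded trail is augmenting, so $r$ has only the label $+$. Divide $V$ into four sets and define multipliers $\rho_v$ as follows.

| Set | $V_0$ | $T$ | $S$ | $W$ |
|---|---|---|---|---|
| Labels | both | $-$ only | $+$ only | none |
| $\rho_v$ | $+1$ | $+1$ | $-1$ | $0$ |

A *cluster* is the vertex set of a component of the subgraph of $H$ induced by $V_0$. Every cycle of $H$ lies within a cluster, so an edge of $H$ that is not within a cluster is a bridge.

**Lemma 2** At termination:

- (i) An edge of $R$ that is open at one end has both ends in $H$.
- (ii) In each cluster $C$, exactly one vertex has an entry edge coming from outside $C$. The outer end of this edge, $e_C$, is not in $V_0$.
- (iii) The edges of $R$ that are open at both ends and not within a cluster are exactly the edges $e_C$.

Proof: If (i) failed, case (a) would apply.

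The first vertex of $C$ to join $H$ has an entry edge from outside $C$. Any such entry edge is a bridge. Its outer end was connected to $r$ before the edge was adjoined, so it separates $r$ from $C$. A path in $H$ from $r$, stopped when it first reaches $C$, must therefore use every such edge. That path has only one edge meeting $C$, so the entry edge is unique. If its outer end were in $V_0$, that end would belong to $C$. This proves (ii).

The edge $e_C$ is open at its outer end by step 2, and at its inner end because that end has both labels. Conversely, let $e$ be open at both ends and not within a cluster. A simple path in $H$ between its ends has an edge not within a cluster, so a bridge separates those ends. Since case (b) does not apply, $e$ is in $H$. Then $e$ is itself a bridge, so it was adjoined in case (a), as the entry edge of some vertex $v$. This vertex has the sign of $e$ as a label. It also has the opposite label, because $e$ is open at $v$. Thus $v$ lies in a cluster $C$, and $e=e_C$. ∎

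**Theorem 2** At termination, let $q$ be the number of clusters, and put

$$K=E(V_0,V_0\cup T),\qquad L=E(V_0,T),$$

so that $L$ consists of the edges of $K$ with just one end in $V_0$. Then no vertex of $V_0$ has a slack, and

$$b(V_0)+\alpha(L)=2\beta+q \tag{2}$$

for an integer $\beta\ge q$. Every integer solution $x',s',y'$ of (1) satisfies

$$x'(K)\le\beta, \tag{3}$$

and the final solution $x,s,y$ minimizes $w$ over all real solutions of (1) and (3).

The sets $V_0$ and $K$ are the $V_0$ and $E_0$ of [9]. There $\beta$ is called positive, which presupposes a cluster: if $q=0$, both sides of (2) vanish and no inequality is needed.

Proof: *The final solution.* No recorded trail is augmenting. Hence $(Us)_v$ is as large as the bounds on $s$ allow wherever $v$ has the label $-$, and as small as they allow wherever $v$ has the label $+$. Since $\sigma>0$, there is no slack in $V_0$. It also follows that

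$$\rho Us'\le\rho Us\qquad\text{whenever } 0\le s'\le\sigma. \tag{4}$$

Positive edges are open at their ends in $T$, negative edges at their ends in $S\cup\{r\}$, and all edges at their ends in $V_0$. Each $e_C$ has exactly one end in $V_0$. Lemma 2 therefore shows that no edge of $G$ joins a cluster to $W$ or to another cluster, and that

$$x=\alpha \text{ on } E(T,T\cup W),\qquad x=0 \text{ on } E(S,S\cup W),\qquad y=0\text{ on } S\cup W. \tag{5}$$

For a cluster $C$, put $K_C=E(C,C\cup T)$, $L_C=E(C,T)$, and $N_C=E(C,S)$. The sets $K_C$ partition $K$, and the sets $L_C$ partition $L$. Of the edges of $R$ with exactly one end in $C$, only $e_C$ is open at the other end. Counting such edges gives

$$(\alpha-x)(L_C)+x(N_C)+y(C)=1. \tag{6}$$

In particular, $\alpha$ is finite on $L$.

*The inequality.* Let $x',s',y'$ be any real solution of (1). Sum the rows belonging to $C$ and add $\alpha(L_C)$ to both sides:

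$$b(C)+\alpha(L_C)=2x'(K_C)+\bigl[(\alpha-x')(L_C)+x'(N_C)+y'(C)\bigr].$$

The bracket is non-negative, and by (6) it equals $1$ for the final solution. Thus

$$2x'(K_C)\le b(C)+\alpha(L_C)=2x(K_C)+1. \tag{7}$$

If $x'$ is integer, this gives $x'(K_C)\le x(K_C)$. Summing over the clusters proves (2) and (3) with $\beta=x(K)$.

*Optimality.* For $e=[u,v]$, let $d_e=0$ if $e\in K$, and $d_e=\rho_u+\rho_v$ otherwise. Then $\rho Ax'=dx'+2x'(K)$. The coefficient $d_e$ is positive only on $E(T,T\cup W)$ and negative only on $E(S,S\cup W)$, so $dx'\le dx$ by (5). Using (4) and (5), every real solution of (1) and (3) satisfies

$$
\begin{aligned}
y'(V)\ \ge\ \rho y' &= \rho b-\rho Us'-dx'-2x'(K)\\
&\ge\ \rho b-\rho Us-dx-2x(K)\ =\ \rho y\ =\ y(V).
\end{aligned}\tag{8}
$$

*The bound $\beta\ge q$.* Let $z$ be the inner end of $e_C$, and take the recorded trail to $z$ whose sign is opposite to that of $e_C$. It crosses the bridge $e_C$ and then follows a non-empty closed trail from $z$ to $z$. Every edge of a closed trail is on a cycle, so this closed trail lies within $C$. Its first and last edges have the same sign, so its length is odd. As there are no loops, the length is at least three, and one of its edges is negative. Hence $x(K_C)\ge1$ for every cluster $C$. ∎

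**Example 1** Let $G$ have edges $[1,2],[2,3],[2,4],[3,4]$, each of capacity $1$, with $b=(2,2,1,1)$ and no slacks. Suppose the current solution has $x_{12}=x_{34}=1$, $x_{23}=x_{24}=0$, and $y=(1,1,0,0)$. Case (a) adjoins $[r,1]$, $[r,2]$, $[2,3]$, and $[2,4]$. Case (b) adjoins $[3,4]$, and the algorithm stops with $V_0=\{2,3,4\}$ and $T=\{1\}$. Equation (2) reads $4+1=2\cdot2+1$, and (3) bounds the sum of all four edge variables by $2$. This excludes the solution with $x_{12}=1$ and $\tfrac12$ on the triangle, which has $w=1$, and shows that $w=2$ is the integer optimum.

**Corollary 1** If each odd cycle of $G$ contains a vertex with a slack, then the algorithm ends with no cluster, and its integer solution is optimal among all real solutions of (1).

Proof: By the last part of the proof of Theorem 2, a cluster contains a closed walk of $G$ of odd length, and hence an odd cycle. But a cluster has no slack. So $q=0$ and (3) is vacuous. ∎

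**Corollary 2** An integer solution of (1) is optimal among integer solutions if, and only if, its residual graph has no augmenting trail.

Proof: An augmenting trail lowers $w$. If there is none, start the algorithm from the given solution. It stops without changing that solution, and the proof of Theorem 2 does not depend on the starting point. ∎

## 5. Subgraphs with Degree Constraints

Suppose $\alpha$ is finite, and regard an edge $e$ as $\alpha_e$ parallel edges. An integer vector $x$ with $0\le x\le\alpha$ is then a subgraph with degree vector $Ax$. With no slacks, $w=M-2\sum_e x_e$. In that case Corollary 2 is the criterion of Berge, Norman, and Rabin for a largest subgraph with degrees at most $b$, which is Corollary 3 of [9].

The hard direction of Lovász's factor theorem [10] also follows. Let $0\le g\le f$ be integer vectors on $V$. For disjoint $S,T\subseteq V$, let $q(S,T)$ be the number of components $C$ of $G-S-T$ on which $g=f$ and for which $f(C)+\alpha(E(C,T))$ is odd. Degrees are counted with the multiplicities $\alpha$.

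**Corollary 3** If no subgraph has $g\le Ax\le f$, then there are disjoint $S,T\subseteq V$ such that

$$g(T)-f(S)-\sum_{v\in T}\deg_{G-S}(v)+q(S,T)>0 .$$

Proof: Take $b=g$. At each vertex with $g_v<f_v$, put a slack with coefficient $-1$ and bound $f_v-g_v$. By hypothesis the algorithm ends with $w>0$. From the final values of the slacks, and from (5) and (2),

$$\rho(b-Us)=b(V_0)+g(T)-f(S),$$

$$dx+2\beta=2\alpha(E(T,T))+\alpha(E(T,W))+\alpha(L)+b(V_0)-q.$$

By (8), $w$ is the difference of these two quantities:

$$w=g(T)-f(S)-\sum_{v\in T}\deg_{G-S}(v)+q .$$

Each cluster is a component of $G-S-T$ with no slack, and it has the required parity by (7). Hence $q\le q(S,T)$. ∎
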